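# The Exact Limit of Tracking in Time-Varying Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a running algorithm can track a Karush–Kuhn–Tucker (KKT) trajectory of a time-varying nonconvex program. The Lagrangian is assumed to have curvature at least $\Lambda$ at an optimal multiplier, the multiplier is known to within $M_\lambda$, and the constraints have curvature at most $M_{nc}$. Tang, Dall'Anese, Bernstein, and Low showed that tracking is possible when $M_\lambda M_{nc}<\Lambda$. We compute the dimension-free minimax tracking error exactly, and find a phase transition at $M_\lambda M_{nc}=2\Lambda$. Below the threshold, a regularized primal-dual method attains the minimax error. This error is linear in the speed of the primal trajectory, and requires no constraint qualification and no regularity in time of the multipliers or the data. Above the threshold, no method does appreciably better than standing still, even with randomization, derivatives of all orders, and exponentially many evaluations. For quadratic data, randomization removes the threshold: the global minimizer can be tracked from any starting point and across arbitrary jumps, with a number of gradient evaluations per sample that is logarithmic in the dimension.

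**Key words.** time-varying optimization, nonconvex optimization, running algorithms, minimax tracking error, lower bounds, quadratically constrained programs.

## 1. Introduction

We study the sequence of problems

$$
\min_{x\in\mathcal X_\tau}\ c_\tau(x)\qquad\text{s.t.}\quad f_\tau(x)\le 0,\qquad \tau=1,\dots,T,
\tag{1.1}
$$

obtained by sampling a time-varying program. The set $\mathcal X_\tau\subseteq\mathbb R^n$ is closed and convex. The functions $c_\tau:\mathbb R^n\to\mathbb R$ and $f_\tau:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and may be nonconvex. A *running* algorithm evaluates each problem once, or a few times, before the next one arrives. Its goal is to stay near a designated KKT trajectory $(x^*_\tau,\lambda^*_\tau)$.

Tang, Dall'Anese, Bernstein, and Low [1] analyzed a regularized primal-dual gradient method for (1.1). Their error bound depends on the displacement $\sigma$ of the KKT pair per sample. It does not depend on how quickly the data change, and it does not require unique multipliers. They proved that suitable algorithmic parameters exist if

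$$
M_\lambda M_{nc}<\Lambda .
\tag{1.2}
$$

Here $\Lambda$ measures the convexity of the Lagrangian around the trajectory, $M_{nc}$ bounds the curvature of the nonconvex constraints, and $M_\lambda$ bounds the error of a prior estimate of the multiplier. Their bound contains a regularization bias, and balancing it against the step size gives an error of order $\sigma^{1/3}$. They noted that (1.2) is only sufficient, and left open how to handle trajectories with jumps efficiently.

It is therefore natural to ask whether a condition like (1.2) belongs to one algorithm or to the tracking problem itself, and what the best achievable error is. The contributions of this paper are as follows.

(i) We find the minimax tracking error over all methods that make one evaluation per sample. If $L$ bounds the Hessian of the Lagrangian from above and $M_\lambda M_{nc}<2\Lambda$, its eventual value is

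$$
\frac{\rho}{1-\rho}\,\sigma,\qquad\text{where }\rho>0\text{ solves}\quad (L+\Lambda)\rho^2-(L-\Lambda)\rho=M_\lambda M_{nc}.
$$

Here $\sigma$ bounds only the primal displacement, and the multipliers may change arbitrarily. The optimal method is deterministic and uses first derivatives. It solves one convex subproblem per sample. The lower bound covers randomized methods with derivatives of all orders (Theorems 3.1 and 3.3).

(ii) If $M_\lambda M_{nc}>2\Lambda$, tracking requires exponentially many evaluations. This holds even when the designated point is the unique global minimizer, its multiplier is constant, and the data are smooth in time.

(iii) Below the threshold, jumps of unknown time and size can be absorbed with two evaluations per sample. The recovery time is about twice what any one-evaluation method needs for an announced jump (Theorem 4.1). Condition (1.2) also turns out to be exact for a different property: the existence of a contracting step that needs no estimate of the current error (Proposition 4.2).

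(iv) For quadratic costs and constraints the threshold still applies to deterministic methods, but not to randomized ones. For every $\Lambda>0$ we construct a step that contracts, in mean square, toward the global minimizer from every point. Its cumulative error is linear in the total variation of the minimizer (Theorem 5.1).

Tracking errors of first or higher order in the sampling interval are known under strong regularity [2, 3]. Path following with nonunique multipliers is treated in [4] under constraint qualifications and a strong second-order condition. Vaquero and Cortés [5] recently obtained local tracking for a proximally convexified flow, assuming a constraint qualification, second-order sufficiency, and temporal regularity. Conditions under which time variation helps an algorithm leave spurious trajectories are given in [6]. Lower bounds for tracking in the unconstrained strongly convex case appear in [7]. We know of no earlier matching bounds or sharp threshold for nonconvex constraints.

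Our subproblem has the form used in stabilized sequential quadratic programming [8, 9], with a scalar Hessian. What is specific here is that the regularization is centered at the prior and proportional to the *square* of the current error radius. The lower bound uses the resisting oracles of [10], a shrinking-sphere construction similar to that of [11], and the device of flattening a hard function to defeat randomized methods [12].

For quadratic problems, a positive definite Lagrangian Hessian at a KKT pair certifies that the semidefinite relaxation is exact, as in optimal power flow [13]. Tracking of such relaxations is studied in [14]. The closest work to (iv) is that of Wang and Kılınç-Karzan [15] on static problems. They first find a region around the optimal multiplier on which the Lagrangian is strongly convex. Our step does not have to approximate an optimal multiplier. Its inner search combines Polyak's switching rule [16] with ball-constrained ascent steps [17].

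Section 2 states the model and the algorithm, and Section 3 gives the minimax result. Section 4 treats jumps, Section 5 treats quadratic problems, and Section 6 concludes. The longer proofs are in the appendices.

**Notation.** Norms are Euclidean or induced by the Euclidean norm. We write $\mathcal P_C$ for the projection onto $C$, $J_f$ for the Jacobian of $f$, and $\mathbf 1$ for the all-ones vector. The norm $\|D^2f(x)\|$ is that of the bilinear map $(v,w)\mapsto(v^T\nabla^2f_i(x)w)_{i\le m}$. The Lagrangian is $\mathcal L_\tau(x,\lambda)=c_\tau(x)+\lambda^Tf_\tau(x)$, and its derivatives are always taken in $x$.

## 2. Problem formulation and algorithm

Fix $0<\Lambda\le L$, $M_\lambda>0$, $M_{nc}>0$, $\delta\in(0,\infty]$, and $\lambda_{\rm prior}\in\mathbb R^m_+$.

**Assumption 2.1.** For each $\tau$ there is a pair $(x^*_\tau,\lambda^*_\tau)\in\mathcal X_\tau\times\mathbb R^m_+$ with the following properties.

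(a) It is a KKT pair: $f_\tau(x_\tau^*)\le0$, $(\lambda_\tau^*)^Tf_\tau(x_\tau^*)=0$, and $\nabla\mathcal L_\tau(x^*_\tau,\lambda^*_\tau)^T(y-x^*_\tau)\ge0$ for all $y\in\mathcal X_\tau$.

(b) For $\|e\|\le\delta$,
$$
\Lambda I\preceq \overline H_\tau(e):=\int_0^1\nabla^2\mathcal L_\tau(x^*_\tau+se,\lambda^*_\tau)\,ds\preceq LI .
$$

(c) For $\|e\|\le\delta$, $\|D^2f_\tau(x^*_\tau+e)\|\le M_{nc}$.

(d) $\|\lambda^*_\tau-\lambda_{\rm prior}\|\le M_\lambda$.

The constants $\Lambda$, $M_{nc}$, and $M_\lambda$ are those of [1] when no convex part is split off from $f_\tau$. The split is treated in Section 3.1. If $\delta=\infty$, then (a) and (b) give

$$
c_\tau(x)\ge\mathcal L_\tau(x,\lambda_\tau^*)\ge c_\tau(x^*_\tau)+\tfrac\Lambda2\|x-x^*_\tau\|^2
$$

for every feasible $x$. In that case $x^*_\tau$ is the unique global minimizer, although other local minimizers may exist. No constraint qualification is imposed, so equalities may be written as pairs of inequalities.

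The initial error and the motion of the trajectory are bounded by

$$
\|\hat x_0-x^*_0\|\le r_0,\qquad \|x^*_\tau-x^*_{\tau-1}\|\le\sigma_\tau .
\tag{2.1}
$$

A method knows the constants above, $\lambda_{\rm prior}$, and the sets $\mathcal X_\tau$. At sample $\tau$ it *calls* an oracle at points of its choice and then outputs $\hat x_\tau$. The *first-order oracle* returns $c_\tau,f_\tau,\nabla c_\tau,J_{f_\tau}$ at the chosen point. For smooth data, the *full oracle* also returns all higher derivatives. We count calls and do not restrict the computation between them.

For $s>0$, let $\varphi(s)$ be the positive root $z$ of $(L+\Lambda)z^2-(L-\Lambda)z=s$. Then $\varphi(s)<1$ if and only if $s<2\Lambda$. Define

$$
\rho:=\min\{1,\varphi(M_\lambda M_{nc})\},\qquad R_\tau:=r_{\tau-1}+\sigma_\tau,\qquad r_\tau:=\rho R_\tau .
\tag{2.2}
$$

We assume $R_1>0$. The proposed algorithm is

$$
\begin{aligned}
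\hat x_\tau&=\mathcal P_{\mathcal X_\tau}\big[\hat x_{\tau-1}-\alpha\nabla\mathcal L_\tau(\hat x_{\tau-1},\hat\lambda_\tau)\big],\\
\hat\lambda_\tau&=\mathcal P_{\mathbb R^m_+}\big[\lambda_{\rm prior}+\epsilon_\tau^{-1}\big(f_\tau(\hat x_{\tau-1})+J_{f_\tau}(\hat x_{\tau-1})(\hat x_\tau-\hat x_{\tau-1})\big)\big],
\end{aligned}
\tag{2.3}
$$

with parameters

$$
\alpha=\frac2{L+\Lambda},\qquad \epsilon_\tau=\frac{M_{nc}R_\tau^2}{2M_\lambda}.
\tag{2.4}
$$

Write $x=\hat x_{\tau-1}$. The equations (2.3) characterize the unique saddle point on $\mathcal X_\tau\times\mathbb R^m_+$ of the strongly convex–concave function

$$
(y,\lambda)\mapsto \mathcal L_\tau(x,\lambda)+\nabla\mathcal L_\tau(x,\lambda)^T(y-x)+\frac{\|y-x\|^2}{2\alpha}-\frac{\epsilon_\tau}2\|\lambda-\lambda_{\rm prior}\|^2 .
\tag{2.5}
$$

Each step thus uses one first-order call and one convex subproblem. The regularized Lagrangian is the one used in [1].

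## 3. Main tracking results

**Theorem 3.1.** Suppose that Assumption 2.1 and (2.1) hold, that $M_\lambda M_{nc}<2\Lambda$, and that $R_\tau\le\delta$ for all $\tau$. Then (2.3)–(2.4) satisfies

$$
\|\hat x_\tau-x^*_\tau\|\le r_\tau,\qquad \tau=1,\dots,T .
$$

The proof rests on the following lemma, proved in Appendix A.

**Lemma 3.2.** Let Assumption 2.1 hold, let $R>0$, and suppose that $\|\hat x_{\tau-1}-x^*_\tau\|\le R\le\delta$. Then the step (2.3)–(2.4), with $R$ in place of $R_\tau$, gives $\|\hat x_\tau-x^*_\tau\|\le\varphi(M_\lambda M_{nc})R$.

The lemma says that one ball is mapped into a smaller one. The step need not be a contraction inside the ball, which may contain spurious local minimizers.

*Proof of Theorem 3.1.* If $\|\hat x_{\tau-1}-x^*_{\tau-1}\|\le r_{\tau-1}$, then $\|\hat x_{\tau-1}-x^*_\tau\|\le R_\tau$ by (2.1). Lemma 3.2 gives $\|\hat x_\tau-x^*_\tau\|\le\rho R_\tau=r_\tau$, and the result follows by induction. ∎

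If $\sigma_\tau\equiv\sigma$, the condition $R_\tau\le\delta$ holds whenever $\max\{r_0+\sigma,\ \sigma/(1-\rho)\}\le\delta$. The radii then converge geometrically to the *eventual tracking error*

$$
\frac{\rho\,\sigma}{1-\rho}=\frac{(L+\Lambda)\rho+M_\lambda M_{nc}}{2\Lambda-M_\lambda M_{nc}}\,\sigma ,
\tag{3.1}
$$

which has no separate bias term.

If $M_\lambda M_{nc}\ge2\Lambda$, then $r_\tau=r_0+\sigma_1+\dots+\sigma_\tau$. This bound is achieved by the method that never moves. The next theorem shows that $r_\tau$ cannot be improved in either regime.

**Theorem 3.3.** Fix $\Lambda,L,M_\lambda,M_{nc},T,r_0$, and $(\sigma_\tau)$. The instances below have $m=n$, $\mathcal X_\tau=\mathbb R^n$, $\hat x_0=0$, and $\lambda_{\rm prior}=M_\lambda\mathbf 1$. They satisfy (2.1) and Assumption 2.1 with $\delta=\infty$.

(a) For each $\beta\in(0,1)$ there is $\zeta>0$ with the following property. For every $n\ge T+2$ there is a random instance with $C^\infty$ data such that every randomized method making one full-oracle call per sample has

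$$
\|\hat x_\tau-x^*_\tau\|\ge(1-\beta)r_\tau\qquad\text{for all }1\le\tau\le T
$$

with probability at least $1-5Te^{-\zeta^2(n-T-1)/4}$.

(b) If $M_\lambda M_{nc}>2\Lambda$, then (a) holds for methods making $N$ adaptive calls in total, distributed arbitrarily over the samples, with $4N+T$ in place of $5T$. In these instances $\lambda_\tau^*$ is constant and $x^*_\tau$ moves along a ray.

(c) Consider a deterministic method with the first-order oracle. Suppose either that it makes one call per sample, so that $N=T$, or that $M_\lambda M_{nc}\ge2\Lambda$ and it makes $N$ calls in total. If $n\ge N+2T+2$, there is an instance with quadratic data on which $\|\hat x_\tau-x^*_\tau\|\ge r_\tau$ for all $1\le\tau\le T$.

The proof is given in Appendix B. Together, the two theorems show that for $\delta=\infty$,

$$
\inf_{\text{one-call methods}}\ \sup_{\text{instances of any dimension}}\ \mathbb E\|\hat x_\tau-x^*_\tau\|=r_\tau .
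$$

They also apply to static problems. Below the threshold, Theorem 3.1 with $\sigma_\tau=0$ gives linear convergence to the global minimizer. Above it, part (b) with $T=1$ shows that halving the initial error takes $e^{\Omega(n)}$ calls, although the duality gap is zero.

**Remark 3.4.** The lower bounds persist under the regularity conditions considered in [1].

First, the instances satisfy $\mathbf 1^T\lambda^*_\tau=\mathbf 1^T\lambda_{\rm prior}$. Add a scalar variable $s$, replace the constraints by $f_\tau(x)-s\mathbf 1\le0$, and add $(\mathbf 1^T\lambda_{\rm prior})s+\Lambda s^2/2$ to the cost. The KKT point becomes $(x^*_\tau,0)$, the multiplier and the constants are unchanged, and the oracle reveals nothing new. The Mangasarian–Fromovitz condition now holds at every feasible point.

Second, the data in (b) depend on $\tau$ only through $R_\tau$, and they do so polynomially. For constant $\sigma$ they are samples of a $C^\infty$ problem in $(x,t)$ with an affine KKT trajectory.

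Third, knowing the initial multiplier would not help in (b). Take $r_0=0$ and prepend samples with $f\equiv0$ and $c=\Lambda\|x\|^2/2$. During these samples the designated multiplier can drift from $\lambda_{\rm prior}$ to its final value, unobserved and as slowly as desired.

### 3.1. Feasible algorithmic parameters

The threshold $2\Lambda$ remains sufficient for a method with no subproblem. It also remains sufficient when $f_\tau$ has a convex part of arbitrary curvature, as in [1].

**Proposition 3.5.** Let $\gamma:=\Lambda-M_\lambda M_{nc}/2>0$, let $\|\hat x_{\tau-1}-x^*_\tau\|\le R\le\delta$ with $R>0$, and put $\epsilon=M_{nc}R^2/(2M_\lambda)$.

(a) Let Assumption 2.1 hold, and let $\|J_{f_\tau}\|\le L_f$ within distance $\delta$ of $x^*_\tau$. Put $\alpha=\min\{\gamma/(4L^2),\ \gamma\epsilon/(2\Lambda L_f^2)\}$. Then the explicit step

$$
\hat\lambda_\tau=\mathcal P_{\mathbb R^m_+}[\lambda_{\rm prior}+\epsilon^{-1}f_\tau(\hat x_{\tau-1})],\qquad
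\hat x_\tau=\mathcal P_{\mathcal X_\tau}[\hat x_{\tau-1}-\alpha\nabla\mathcal L_\tau(\hat x_{\tau-1},\hat\lambda_\tau)]
$$

gives $\|\hat x_\tau-x^*_\tau\|\le(1-\alpha\gamma/4)R$.

(b) Let $f_\tau=f^c_\tau+f^{nc}_\tau$, where both parts are $C^2$ and $f^c_\tau$ has convex components. Let Assumption 2.1 hold with (c) imposed only on $f^{nc}_\tau$. Suppose also that, for $\|e\|\le\delta$,

$$
\int_0^1\Big[\nabla^2\big(c_\tau+(\lambda_\tau^*)^Tf_\tau^{nc}\big)+(1-s)\nabla^2\big((\lambda_\tau^*)^Tf_\tau^{c}\big)\Big](x^*_\tau+se)\,ds\succeq\Lambda I .
\tag{3.2}
$$

Then (2.3), with $\alpha=\gamma/L^2$ and $\epsilon_\tau=\epsilon$, gives $\|\hat x_\tau-x^*_\tau\|\le\sqrt{1-\gamma^2/L^2}\,R$.

The proof is in Appendix A. Condition (3.2) is the condition $\Lambda_m(\delta)\ge\Lambda$ in the notation of [1], so part (b) gives an $O(\sigma)$ error in that setting. In part (a), a fixed radius $R$ is maintained if $\sigma\le\alpha\gamma R/4$. For small $\sigma$ this allows $R=O(\sigma^{1/3})$.

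### 3.2. Relation to isolation of the KKT trajectory

Section 4.2 of [1] shows that no KKT point with a different primal part lies within distance $\delta$ of the trajectory if $\sqrt\eta\,\delta M_{nc}<2\Lambda$. The distance is measured in the norm $(\|x\|^2+\eta^{-1}\|\lambda\|^2)^{1/2}$.

When $M_\lambda M_{nc}=2\Lambda$, the instance of Theorem 3.3(c) has a second KKT pair $(0,\lambda_{\rm prior})$. Its distance from the designated pair is $(R_\tau^2+M_\lambda^2/\eta)^{1/2}$, and $R_\tau$ can be arbitrarily small. The constant in the isolation result is therefore sharp. The tracking threshold is the point at which the prior can itself be the multiplier of a spurious branch.

## 4. Trajectories with jumps

Theorem 3.1 already covers jumps whose times and sizes are announced. Suppose now that only a nominal speed $\sigma>0$ is known. Call $\tau$ a *jump* if $\|x^*_\tau-x^*_{\tau-1}\|>\sigma$.

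**Theorem 4.1.** Let Assumption 2.1 hold with $M_\lambda M_{nc}<2\Lambda$. Suppose that $\|x^*_\tau\|\le R\le\delta$ for all $\tau$, where $R$ is known, and that $\sigma\le(1-\rho)R$. Put $W=\lceil\log(R/\sigma)/\log(1/\rho)\rceil$. There is a deterministic method with at most two first-order calls per sample such that

$$
\|\hat x_\tau-x^*_\tau\|\le\frac{\sigma}{1-\rho}
$$

for every $\tau>W$ for which $(\tau-2W,\tau]$ contains no jump.

*Proof.* Start a new copy of (2.3)–(2.4) from the origin at samples $1,W+1,2W+1,\dots$, and discard each copy after $2W$ samples. A copy uses radius $R$ at its first sample and then updates its radius by $z\mapsto\rho z+\sigma$. These radii never exceed $R$. Output the iterate of the older copy.

For $\tau>W$, that copy has processed $j$ samples with $W<j\le2W$. If none of them is a jump, Lemma 3.2 bounds its error by

$$
\rho^jR+\sigma(\rho+\dots+\rho^{j-1})\le\sigma+\frac{\rho\sigma}{1-\rho}=\frac{\sigma}{1-\rho}.\qquad∎
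$$

By Theorem 3.3(c), a deterministic one-call method needs $W$ samples to reduce an error $R$ to $\sigma$, even if the jump is announced and the trajectory then stops. Part (a) gives the same conclusion for randomized methods, up to an arbitrarily small loss. Thus unannounced jumps cost a factor of two in calls and in recovery time.

Under the stronger condition (1.2), no radius is needed. Let

$$
D:=\{\lambda\in\mathbb R^m_+:\|\lambda-\lambda_{\rm prior}\|\le M_\lambda\}.
$$

**Proposition 4.2.** Consider the problems satisfying Assumption 2.1 with $\delta=\infty$. The following are equivalent.

(i) There are $q<1$ and a rule that computes $x^+$ from one first-order call at $x$, such that $\|x^+-x^*\|\le q\|x-x^*\|$ for all these problems and all $x$.

(ii) $M_\lambda M_{nc}<\Lambda$.

If (ii) holds, one can take $q=\varphi(2M_\lambda M_{nc})$.

The proof is in Appendix A. Applying such a rule once per sample, and summing the resulting inequalities, gives

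$$
\sum_{\tau=1}^T\|\hat x_\tau-x^*_\tau\|\le\frac q{1-q}\big(\|\hat x_0-x_0^*\|+V_T\big),\qquad V_T:=\sum_{\tau=1}^T\|x^*_\tau-x^*_{\tau-1}\| .
\tag{4.1}
$$

This covers every trajectory of bounded variation.

## 5. Quadratic problems beyond the threshold

Suppose now that $c_\tau$ and the components of $f_\tau$ are polynomials of degree at most two. If $M_\lambda M_{nc}\ge2\Lambda$, Theorem 3.3(c) shows that a deterministic first-order method needs $\Omega(n)$ calls per sample to keep a dimension-free error bound. Randomization reduces this to $O(\log n)$. Put

$$
L_1:=L+2M_\lambda M_{nc},\qquad \kappa:=L_1/\Lambda .
$$

**Theorem 5.1.** Let the data be quadratic and satisfy Assumption 2.1, with no restriction on $M_\lambda M_{nc}$. There is a randomized method that makes $O(\kappa^{5/2}\log(2n\kappa))$ first-order calls per sample and uses no information on $r_0$ or $(\sigma_\tau)$. From every starting point, its errors $E_\tau:=(\mathbb E\|\hat x_\tau-x^*_\tau\|^2)^{1/2}$ satisfy

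$$
E_\tau\le\sqrt{1-\frac{\Lambda}{8L}}\ \big(E_{\tau-1}+\|x^*_\tau-x^*_{\tau-1}\|\big).
\tag{5.1}
$$

Consequently, $\sum_{\tau=1}^TE_\tau\le(16L/\Lambda)(E_0+V_T)$. If the trajectory moves by at most $\sigma$ per sample, the eventual error is at most $16L\sigma/\Lambda$.

For quadratic data, Assumption 2.1 holds with $\delta=\infty$ as soon as it holds for some $\delta$. The tracked point is therefore the global minimizer.

To describe the step, drop the index $\tau$ and let $x$ be the current iterate. The Hessian $H(\lambda):=\nabla^2\mathcal L(\cdot,\lambda)$ is affine in $\lambda$. Assumption 2.1 gives

$$
\|H(\lambda)-H(\lambda')\|\le M_{nc}\|\lambda-\lambda'\|,\qquad \|H(\lambda)\|\le L_1\quad\text{for }\lambda\in D .
\tag{5.2}
$$

One call at $x$ determines the finite concave function

$$
h(\lambda):=\min_{y\in\mathcal X}\Big\{\mathcal L(x,\lambda)+\nabla\mathcal L(x,\lambda)^T(y-x)+\frac L2\|y-x\|^2\Big\}.
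\tag{5.3}
$$

The minimizer in (5.3) is the gradient step $y(\lambda)=\mathcal P_{\mathcal X}[x-\nabla\mathcal L(x,\lambda)/L]$. A further call at $x+w$ determines $H(\lambda)w=\nabla\mathcal L(x+w,\lambda)-\nabla\mathcal L(x,\lambda)$ for all $\lambda$.

The step looks for a multiplier that makes the Lagrangian strongly convex and has $h$-value at least $h(\lambda^*)$. Set

$$
\theta=\frac{\Lambda}{4M_{nc}},\qquad K=\lfloor M_\lambda^2/\theta^2\rfloor+1,\qquad \mu_0=\lambda_{\rm prior}.
$$

For $k=0,\dots,K-1$, do the following.

1. Run the Lanczos method from a fresh random vector to obtain a unit vector $w_k$ that approximately minimizes $w^TH(\mu_k)w$.
2. If $w_k^TH(\mu_k)w_k<3\Lambda/4$, let $\mu_{k+1}$ be the projection of $\mu_k$ onto $\{\lambda\in D:w_k^TH(\lambda)w_k\ge\Lambda\}$.
3. Otherwise, let $\mu_{k+1}$ maximize $h$ over $\{\lambda\in D:\|\lambda-\mu_k\|\le\theta\}$, and call $\mu_{k+1}$ a *candidate*.

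Let $\hat\lambda$ be a candidate with the largest value of $h$. The next iterate is $y(\hat\lambda)$.

**Lemma 5.2.** For any choice of unit vectors $w_k$, a candidate exists, and

$$
L\|y(\hat\lambda)-x^*\|^2\le(x-x^*)^T\big(LI-H(\hat\lambda)\big)(x-x^*).
$$

The proof is in Appendix C. We also use the following result of Kuczyński and Woźniakowski [18, Theorem 4.2]. Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, let $v$ be uniform on the unit sphere, and let $\xi\in(0,1)$. The largest Rayleigh quotient of $A$ on $\operatorname{span}\{v,\dots,A^{j-1}v\}$ is below $(1-\xi)\lambda_{\max}(A)$ with probability at most $1.648\sqrt n\,e^{-\sqrt\xi(2j-1)}$.

*Proof of Theorem 5.1.* In step 1, apply this result to $A=2L_1I-H(\mu_k)$, whose spectrum lies in $[L_1,3L_1]$, with $\xi=1/(12\kappa)$. Since $K\le4\kappa^2+1$, a number $j=O(\sqrt\kappa\log(2n\kappa))$ of products ensures

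$$
w_k^TH(\mu_k)w_k\le\lambda_{\min}(H(\mu_k))+\Lambda/4
\tag{5.4}
$$

except with conditional probability $1/(10\kappa K)$. The whole step uses at most $1+K(j+1)$ calls, which is the stated number.

With probability at least $1-1/(10\kappa)$, inequality (5.4) holds for all $k$. In that event $H(\mu_k)\succeq\frac\Lambda2I$ whenever step 3 is taken. By (5.2), every candidate then has Hessian at least $\frac\Lambda4I$. In the remaining event, $H(\hat\lambda)\succeq-L_1I$. Conditionally on $x$, therefore,

$$
\mathbb E\,H(\hat\lambda)\succeq\Big(\frac9{10}\cdot\frac\Lambda4-\frac{L_1}{10\kappa}\Big)I=\frac\Lambda8I .
$$

Lemma 5.2 now gives $\mathbb E\|y(\hat\lambda)-x^*\|^2\le q^2\|x-x^*\|^2$ with $q^2=1-\Lambda/(8L)$. Minkowski's inequality yields (5.1). The remaining claims follow by summing or iterating (5.1), since $1-q\ge\Lambda/(16L)$. ∎

## 6. Conclusions and future directions

For the problem class suggested by [1], the best dimension-free tracking error with one evaluation per sample is given by the recursion (2.2). At a constant positive speed it stays bounded exactly when $M_\lambda M_{nc}<2\Lambda$. In that range, irregular multipliers cost nothing and unannounced jumps cost a constant factor. Beyond it, smooth problems require exponentially many evaluations, whereas quadratic problems remain globally trackable by a randomized method.

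Three questions remain open.

(1) Our optimality statements count oracle calls. The subproblem (2.5) becomes ill-conditioned as $\sigma\to0$, and we have not determined the best error for a given arithmetic cost.

(2) For nonquadratic data with $\Lambda\le M_\lambda M_{nc}<2\Lambda$, we do not know whether a method with memory and a bounded number of calls per sample can achieve a total-variation bound like (4.1).

(3) The dependence of the call count on $\kappa$ in Theorem 5.1 has not been optimized.

## Appendix A. Proofs of Lemma 3.2 and Propositions 3.5 and 4.2

We drop the index $\tau$. Let $x$ be the current point, let $\lambda\ge0$ be the multiplier used in the step, and let $x^+=\mathcal P_{\mathcal X}[x-\alpha\nabla\mathcal L(x,\lambda)]$. Write

$$
e=x-x^*,\quad e^+=x^+-x^*,\quad p=x^+-x,\quad d=\lambda-\lambda^*,\quad J=J_f(x),
$$

$$
G=\overline H(e)e,\qquad B=f(x^*)-f(x)+Je,\qquad L_\pm=(L\pm\Lambda)/2 .
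$$

Then $\nabla\mathcal L(x,\lambda)=\nabla\mathcal L(x^*,\lambda^*)+G+J^Td$. The projection gives $(p/\alpha+\nabla\mathcal L(x,\lambda))^Te^+\le0$, and Assumption 2.1(a) gives $\nabla\mathcal L(x^*,\lambda^*)^Te^+\ge0$. Hence

$$
(p/\alpha+G)^Te^++d^TJe^+\le0 .
\tag{A.1}
$$

Since $d^Tf(x^*)=\lambda^Tf(x^*)\le0$, every $v\in\mathbb R^n$ satisfies

$$
d^TJ(e+v)\ge d^T(f(x)+Jv)+d^TB .
\tag{A.2}
$$

Under Assumption 2.1(c), Taylor's formula gives $\|B\|\le M_{nc}\|e\|^2/2$.

Suppose that $\lambda=\mathcal P_{\mathbb R^m_+}[\lambda_{\rm prior}+\epsilon^{-1}(f(x)+Jv)]$. Testing this projection against $\lambda^*$ gives

$$
d^T(f(x)+Jv)\ge\epsilon\, d^T(\lambda-\lambda_{\rm prior})\ge\epsilon(\|d\|^2-M_\lambda\|d\|).
$$

If also $\|e\|\le R$ and $\epsilon M_\lambda=M_{nc}R^2/2$, it follows that

$$
d^T(f(x)+Jv)-\tfrac12M_{nc}\|e\|^2\|d\|\ \ge\ \epsilon(\|d\|^2-2M_\lambda\|d\|)\ \ge\ -\tfrac12M_\lambda M_{nc}R^2 .
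\tag{A.3}
$$

*Proof of Lemma 3.2.* Since $1/\alpha=L_+$, we have $p/\alpha+G=L_+e^++(\overline H(e)-L_+I)e$. Also $\|\overline H(e)-L_+I\|\le L_-$. Thus (A.1) gives

$$
L_+\|e^+\|^2-L_-\|e\|\,\|e^+\|\le-d^TJe^+ .
\tag{A.4}
$$

By (A.2) and (A.3) with $v=p$, the right side is at most $M_\lambda M_{nc}R^2/2$. So $z=\|e^+\|/R$ satisfies $(L+\Lambda)z^2-(L-\Lambda)z\le M_\lambda M_{nc}$, which means $z\le\varphi(M_\lambda M_{nc})$. ∎

*Proof of Proposition 3.5.* (a) We have $x^*=\mathcal P_{\mathcal X}[x^*-\alpha\nabla\mathcal L(x^*,\lambda^*)]$, so $\|e^+\|\le\|e-\alpha(G+J^Td)\|$. Using (A.2) and the first inequality of (A.3) with $v=0$, we obtain

$$
\|e^+\|^2\le(1-2\alpha\Lambda+2\alpha^2L^2)\|e\|^2-2\alpha\epsilon(\|d\|^2-2M_\lambda\|d\|)+2\alpha^2L_f^2\|d\|^2 .
$$

Since $\alpha L_f^2\le\gamma\epsilon/(2\Lambda)$ and $\epsilon M_\lambda^2=(\Lambda-\gamma)R^2$, the terms involving $d$ sum to at most

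$$
\frac{2\alpha(\Lambda-\gamma)R^2}{1-\gamma/(2\Lambda)}\le\alpha(2\Lambda-\gamma)R^2 .
$$

The coefficient of $\|e\|^2$ is nonnegative, and $2\alpha L^2\le\gamma/2$. Hence $\|e^+\|^2\le(1-\alpha\gamma/2)R^2$, which implies the claim.

(b) Split $B=B^c+B^{nc}$ according to $f=f^c+f^{nc}$. Convexity gives $B^c\ge0$, so $d^TB^c\ge-(\lambda^*)^TB^c$. Taylor's formula gives

$$
(\lambda^*)^TB^c=\int_0^1s\,e^T\nabla^2\big((\lambda^*)^Tf^c\big)(x^*+se)\,e\,ds .
$$

By (3.2), it follows that $G^Te+d^TB\ge\Lambda\|e\|^2-\frac12M_{nc}\|e\|^2\|d\|$. Furthermore,

$$
\frac{p^Te^+}\alpha+G^Tp=\frac{\|e^+\|^2-\|e\|^2+\|p\|^2}{2\alpha}+G^Tp\ge\frac{\|e^+\|^2-\|e\|^2}{2\alpha}-\frac{\alpha L^2}2\|e\|^2 .
$$

Insert these bounds into (A.1), and use (A.2) and (A.3) with $v=p$. This gives

$$
\|e^+\|^2\le(1-2\alpha\Lambda+\alpha^2L^2)\|e\|^2+\alpha M_\lambda M_{nc}R^2\le(1-2\alpha\gamma+\alpha^2L^2)R^2 .
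$$

For $\alpha=\gamma/L^2$ the last factor is $1-\gamma^2/L^2$. ∎

*Proof of Proposition 4.2.* Assume (ii). Take a saddle point of (2.5) on $\mathcal X\times D$, with $\alpha=1/L_+$ and $\epsilon=0$. It exists because $D$ is compact and the function is strongly convex in $y$. Since $\lambda^*\in D$, we have $d^T(f(x)+Jp)\ge0$ and $\|d\|\le2M_\lambda$. By (A.2), the right side of (A.4) is at most $M_\lambda M_{nc}\|e\|^2$. Therefore $\|e^+\|\le\varphi(2M_\lambda M_{nc})\|e\|$, and this factor is less than one.

Conversely, suppose that $M_\lambda M_{nc}\ge\Lambda$. Take $n=m=1$, $\mathcal X=\mathbb R$, $\lambda_{\rm prior}=M_\lambda$, and $f(x)=\frac{\Lambda}{2M_\lambda}x(1-x)$. Consider the two costs

$$
c^{(1)}(x)=\tfrac\Lambda2x^2-\Lambda x,\qquad c^{(2)}(x)=\tfrac\Lambda2x^2-2M_\lambda f(x).
$$

Both problems satisfy Assumption 2.1, with KKT pairs $(1,0)$ and $(0,2M_\lambda)$ respectively. Their first-order data at $x=0$ coincide. The second problem forces $x^+=0$, and then the rule does not contract on the first. ∎

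## Appendix B. Proof of Theorem 3.3

We construct an instance that agrees with a convex *decoy* problem at every point the method examines. The following cutoff is used in parts (a) and (b).

**Lemma B.1.** For $\omega>0$ and $s_0>0$ there is $\zeta>0$, independent of $n$, with the following property. For every nonzero orthogonal projection $\Pi$ on $\mathbb R^n$ there is a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ such that

- $\chi(x)=0$ if $\|\Pi x\|<\zeta\sqrt{1+\|x\|^2}$;
- $\chi(x)=1$ if $\|\Pi x\|>s_0\sqrt{1+\|x\|^2}$;
- the Hessian of $\frac12\chi(x)x^TAx$ has norm at most $(1+\omega)\|A\|$, for every symmetric $A$ with $A=\Pi A\Pi$.

*Proof.* Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[\log s_0,\infty)$, equals $0$ on $(-\infty,\log\zeta]$, and satisfies $|\psi'|,|\psi''|\le\omega/7$. This is possible if $\zeta$ is small enough. Put

$$
g(x)=\log\|\Pi x\|-\tfrac12\log(1+\|x\|^2),\qquad\chi=\psi\circ g,
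$$

with $\chi=0$ where $\Pi x=0$. For $z=\|\Pi x\|>0$, direct differentiation gives $\|\nabla g\|\le2/z$ and $\|\nabla^2g\|\le2/z^2$. Hence $\|\nabla\chi\|\le2\omega/(7z)$ and $\|\nabla^2\chi\|\le6\omega/(7z^2)$.

The form $Q=\frac12x^TAx$ satisfies $|Q|\le\|A\|z^2/2$ and $\|\nabla Q\|\le\|A\|z$. The product rule now gives $\|\nabla^2(\chi Q)\|\le(1+4\omega/7+3\omega/7)\|A\|$. ∎

**Step 1: parameters.** Recall that $L_\pm=(L\pm\Lambda)/2$, and note that $\rho>L_-/L_+$. We choose $\varrho\in(L_-/L_+,1]$, $\omega\ge0$, and $b=L_-/(1+\omega)$ so that

$$
2(1+\omega)(L_+\varrho-b)\varrho\le M_\lambda M_{nc}.
\tag{B.1}
$$

For (c), take $\varrho=\rho$ and $\omega=0$. For (a) and (b), take $\varrho=1$ if $M_\lambda M_{nc}>2\Lambda$, and take $\varrho$ slightly below $\rho$ otherwise. In both of these cases (B.1) is strict at $\omega=0$, so it holds for some $\omega>0$.

In the rest of the proof, $R_\tau$ and $r_\tau$ denote the radii (2.2) computed with $\varrho$ in place of $\rho$. By continuity, we may choose $\varrho$ so that they are at least $1-\beta/2$ times the original radii.

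**Step 2: the trajectory.** Let $v_1,\dots,v_{T+1}$ be orthonormal vectors orthogonal to $\mathbf 1$, to be chosen later. Define

$$
u_T=v_{T+1},\qquad u_{\tau-1}=\sqrt{1-\varrho^2}\,v_\tau+\varrho u_\tau,\qquad a_\tau=\sqrt{1-\varrho^2}\sum_{k=1}^\tau R_kv_k .
$$

Each $u_\tau$ is a unit vector in the span of $v_{\tau+1},\dots,v_{T+1}$. Put

$$
x^*_\tau=a_\tau+r_\tau u_\tau,\qquad \lambda^*_\tau=M_\lambda(\mathbf 1-u_\tau)\ge0 .
$$

For $\tau\ge1$ we also have $x^*_\tau=a_{\tau-1}+R_\tau u_{\tau-1}$. Therefore $x^*_\tau-x^*_{\tau-1}=\sigma_\tau u_{\tau-1}$. Since $\|x_0^*\|=r_0$, both (2.1) and Assumption 2.1(d) hold.

**Step 3: the data.** Let $\Pi_\tau$ be the orthogonal projection onto $\operatorname{span}\{u_{\tau-1},u_\tau\}$, and set

$$
U_\tau=\Pi_\tau-\frac{(u_{\tau-1}+u_\tau)(u_{\tau-1}+u_\tau)^T}{1+\varrho}.
$$

This matrix is a reflection on the range of $\Pi_\tau$ and vanishes on its orthogonal complement. We have

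$$
\|U_\tau\|=1,\qquad U_\tau u_{\tau-1}=-u_\tau,\qquad \Pi_\tau x^*_\tau=R_\tau u_{\tau-1}.
$$

For (c), put $\chi_\tau\equiv1$. For (a) and (b), obtain $\chi_\tau$ from Lemma B.1 with $\Pi=\Pi_\tau$ and a fixed positive $s_0<\min_\tau R_\tau/\sqrt{1+\|x^*_\tau\|^2}$. This minimum depends neither on $n$ nor on the vectors $v_k$. Decrease $\zeta$ if necessary so that $\sqrt{1-\zeta^2}\ge1-\beta/2$. In all cases $\chi_\tau=1$ near $x_\tau^*$.

Let $j_\tau=(L_+\varrho-b)R_\tau/M_\lambda$, and define

$$
\begin{aligned}
f_\tau(x)&=j_\tau\Big[x-a_\tau-\frac{\varrho}{R_\tau}\chi_\tau(x)(u_{\tau-1}^Tx)^2u_\tau\Big],\\
\ell_\tau(x)&=\frac{L_+}2\|x-x^*_\tau\|^2+b\Big[\frac12\chi_\tau(x)\,x^TU_\tau x+R_\tau u_\tau^Tx\Big],\\
c_\tau(x)&=\ell_\tau(x)-(\lambda^*_\tau)^Tf_\tau(x).
\end{aligned}
$$

Then $\mathcal L_\tau(\cdot,\lambda^*_\tau)=\ell_\tau$. We have $f_\tau(x^*_\tau)=0$ and $\nabla\ell_\tau(x^*_\tau)=b(U_\tau x^*_\tau+R_\tau u_\tau)=0$, which gives Assumption 2.1(a).

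Everywhere on $\mathbb R^n$,

$$
\|\nabla^2\ell_\tau-L_+I\|\le b(1+\omega)=L_-,\qquad \|D^2f_\tau\|\le\frac{2(1+\omega)j_\tau\varrho}{R_\tau}\le M_{nc},
$$

where the last inequality is (B.1). This gives Assumption 2.1(b) and (c) with $\delta=\infty$.

**Step 4: the decoy.** Delete the terms containing $\chi_\tau$ from $f_\tau$ and $c_\tau$. In what remains of $c_\tau$, the coefficient of $u_\tau^Tx$ is $-L_+r_\tau+bR_\tau+j_\tau M_\lambda=0$. Using $u_\tau^Ta_\tau=0$, we are left with

$$
f^0_\tau(x)=j_\tau(x-a_\tau),\qquad c^0_\tau(x)=\frac{L_+}2\big(\|x-a_\tau\|^2+r_\tau^2\big)-j_\tau\lambda_{\rm prior}^T(x-a_\tau).
$$

This decoy has the KKT pair $(a_\tau,\lambda_{\rm prior})$. It depends on the frame only through $v_1,\dots,v_\tau$, and not at all if $\varrho=1$.

Run the method against the decoys. If every answer it receives equals the answer of the true instance, then by induction the two runs coincide.

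**Step 5: proof of (c).** The true data differ from the decoy by quadratic forms in $\Pi_\tau x$. The first-order answers therefore agree at any query $q$ with $\Pi_\tau q=0$.

For a one-call method, choose $v_\tau$ just after the query of sample $\tau$ is announced. Take it orthogonal to $\mathbf 1$, to the earlier $v_k$, and to all queries and outputs so far. Choose $v_{T+1}$ in the same way at the end. If $\varrho=1$, the decoy does not involve the frame, so for any number of calls all the $v_k$ can be chosen after the run. The condition $n\ge N+2T+2$ leaves room for these choices.

Every query at sample $\tau$ is then orthogonal to $v_\tau,\dots,v_{T+1}$, so the runs coincide. Moreover, $u_\tau$ is orthogonal to both $\hat x_\tau$ and $a_\tau$. Hence $\|\hat x_\tau-x^*_\tau\|\ge r_\tau$.

**Step 6: proof of (a) and (b).** Choose the frame uniformly at random in $\mathbf 1^\perp$, and condition on the method's internal randomness. We use the spherical cap bound [19, Lemma 2.2]: if $u$ is uniform on the unit sphere of a $k$-dimensional subspace, then for any fixed vector $q$ and $t\in(0,1)$,

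$$
\mathbb P(u^Tq>t\|q\|)\le e^{-kt^2/2}.
$$

In the decoy run, a query $q$ at sample $\tau$ is determined by $v_1,\dots,v_{\tau-1}$. In (a) this is because it is the only query of that sample. In (b) it is because $\varrho=1$. Given these vectors, each of $v_\tau$ and $u_\tau$ is uniform on the unit sphere of a subspace of dimension $n-\tau$. Since $\|\Pi_\tau q\|^2\le(v_\tau^Tq)^2+(u_\tau^Tq)^2$,

$$
\mathbb P(\|\Pi_\tau q\|>\zeta\|q\|)\le4e^{-\zeta^2(n-T-1)/4}.
$$

Outside this event $\chi_\tau$ vanishes on a neighborhood of $q$, so the full-oracle answers agree.

The output $\hat x_\tau$ of the decoy run is determined by $v_1,\dots,v_\tau$. Put $y=\hat x_\tau-a_\tau$. Except with probability $e^{-\zeta^2(n-T-1)/2}$, we have $u_\tau^Ty\le\zeta\|y\|$, and then

$$
\|\hat x_\tau-x^*_\tau\|^2\ge\|y\|^2-2\zeta r_\tau\|y\|+r_\tau^2\ge(1-\zeta^2)r_\tau^2 .
$$

A union bound over the $N$ queries and $T$ outputs gives the stated probabilities, with $N=T$ in (a). Relative to the original radii, the error is at least a fraction $(1-\beta/2)^2\ge1-\beta$.

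Finally, if $\varrho=1$, then $a_\tau=0$ and $u_\tau=v_{T+1}$ for all $\tau$. The multiplier is then constant and $x^*_\tau=R_\tau v_{T+1}$, as claimed in (b). ∎

## Appendix C. Proof of Lemma 5.2

We first show that some candidate satisfies $h\ge h(\lambda^*)$. Suppose that none does. We claim that each $\mu_{k+1}$ is then the projection of $\mu_k$ onto a closed convex set containing $\lambda^*$, and that $\|\mu_{k+1}-\mu_k\|\ge\theta$.

In step 2, the set contains $\lambda^*$ because $H(\lambda^*)\succeq\Lambda I$. By (5.2),

$$
M_{nc}\|\mu_{k+1}-\mu_k\|\ge w_k^T\big(H(\mu_{k+1})-H(\mu_k)\big)w_k>\Lambda/4 ,
$$

which proves the claim in this case.

In step 3, let $C=\{\lambda\in D:h(\lambda)\ge h(\mu_{k+1})\}$. By supposition $h(\lambda^*)>h(\mu_{k+1})$, so $\lambda^*\in C$. Suppose that some $\lambda\in C$ had $\|\lambda-\mu_k\|<\theta$. Moving it slightly toward $\lambda^*$ would keep it in $D$ and in the ball. By concavity, this would raise $h$ strictly above $h(\mu_{k+1})$, contradicting the definition of $\mu_{k+1}$. Thus $\mu_{k+1}$ is the point of $C$ nearest to $\mu_k$, and its distance from $\mu_k$ is $\theta$.

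The projection inequality now gives

$$
\|\mu_{k+1}-\lambda^*\|^2\le\|\mu_k-\lambda^*\|^2-\theta^2
$$

for every $k$. Summing yields $K\theta^2\le M_\lambda^2$, which contradicts the choice of $K$. Hence a candidate exists and $h(\hat\lambda)\ge h(\lambda^*)$.

Let $F(y,\lambda)$ denote the expression minimized in (5.3). Because the data are quadratic,

$$
F(y,\lambda)=\mathcal L(y,\lambda)+\tfrac12(y-x)^T\big(LI-H(\lambda)\big)(y-x).
$$

Since $H(\lambda^*)\preceq LI$, we have $h(\lambda^*)\ge\min_{\mathcal X}\mathcal L(\cdot,\lambda^*)=c(x^*)$. The function $F(\cdot,\hat\lambda)$ is $L$-strongly convex, and $\mathcal L(x^*,\hat\lambda)\le c(x^*)$. Therefore

$$
\begin{aligned}
c(x^*)+\frac L2\|y(\hat\lambda)-x^*\|^2
&\le h(\hat\lambda)+\frac L2\|y(\hat\lambda)-x^*\|^2\le F(x^*,\hat\lambda)\\
&\le c(x^*)+\tfrac12(x-x^*)^T\big(LI-H(\hat\lambda)\big)(x-x^*).\qquad∎
\end{aligned}
$$

## References

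[1] Y. Tang, E. Dall'Anese, A. Bernstein, and S. Low, *Running primal-dual gradient method for time-varying nonconvex problems*, arXiv:1812.00613, 2018.

[2] V. M. Zavala and M. Anitescu, *Real-time nonlinear optimization as a generalized equation*, SIAM J. Control Optim., 48 (2010).

[3] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, *An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities*, SIAM J. Control Optim., 51 (2013).

[4] V. Kungurtsev and J. Jäschke, *A predictor-corrector path-following algorithm for dual-degenerate parametric optimization problems*, SIAM J. Optim., 27 (2017).

[5] M. Vaquero and J. Cortés, *On the regularization of primal-dual dynamics in time-dependent nonconvex optimization*, arXiv:2610.19916, 2026.

[6] Y. Ding, J. Lavaei, and M. Arcak, *Escaping spurious local minimum trajectories in online time-varying nonconvex optimization*, arXiv:1912.00561, 2019.

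[7] L. Madden, S. Becker, and E. Dall'Anese, *Bounds for the tracking error of first-order online optimization methods*, J. Optim. Theory Appl., 189 (2021).

[8] S. J. Wright, *Superlinear convergence of a stabilized SQP method to a degenerate solution*, Comput. Optim. Appl., 11 (1998).

[9] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Program., 125 (2010).

[10] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, *Gradient descent is optimal under lower restricted secant inequality and upper error bound*, NeurIPS, 2022.

[12] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.

[13] J. Lavaei and S. H. Low, *Zero duality gap in optimal power flow problem*, IEEE Trans. Power Syst., 27 (2012).

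[14] J. Liu, J. Mareček, A. Simonetto, and M. Takáč, *A coordinate-descent algorithm for tracking solutions in time-varying optimal power flows*, arXiv:1710.07119, 2017.

[15] A. L. Wang and F. Kılınç-Karzan, *Accelerated first-order methods for a class of semidefinite programs*, Math. Program., 2025.

[16] B. T. Polyak, *A general method of solving extremum problems*, Soviet Math. Dokl., 8 (1967).

[17] K. Gruntkowska, H. Li, A. Rane, and P. Richtárik, *The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications*, preprint, 2025.

[18] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992).

[19] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, MSRI Publ. 31, Cambridge University Press, 1997.
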